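\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\E}{\mathbb{E}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}{Definition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\title{PAC-Reasoning in Relational Domains by Bounded Differences}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Ku\v{z}elka, Wang, Davis and Schockaert bounded the number of false facts that
imperfect logical rules derive from sampled relational data. We give a short
proof of their bounds, in a stronger form, that needs no concentration
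inequality for U-statistics. The proof counts votes, generates the sample from
independent preference lists, and applies McDiarmid's inequality.
\end{abstract}

\section{INTRODUCTION}

This paper is about the guarantees that can be given when imperfect rules are
used to complete relational data. Classical inference gives essentially none,
because a single wrong conclusion can spread through the whole domain.
Ku\v{z}elka, Wang, Davis and Schockaert \cite{pac} therefore introduced two
weaker relations, \emph{$k$-entailment} and \emph{voting entailment}, in which a
derivation may involve at most $k$ constants. Their main theorem
\cite[Theorem~15]{pac} bounds the number of false literals that are $k$-entailed
on a test example in terms of the accuracy of the rules on a training example.
It has variants for the expected number of errors and for voting
\cite[Theorems~13, 14 and~16]{pac}.

The difficulty is dependence. Accuracy is an average over all size-$k$ subsets
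of $n$ sampled constants; the subsets overlap, and the constants are drawn
without replacement. The derivations known to us first show that such an average
concentrates as well as the mean of about $n/k$ independent observations. This
can be done by simulating independent subsets inside the sample \cite{pac}, by a
comparison in the convex order \cite{blanc}, or by a product inequality
\cite{floor}. The more routine method of bounded differences gives only $n/k^2$
in place of $n/k$, and so appears to be too weak.

We show that the routine method proves the main theorem at full strength. It
even gives the bound with $n$ in place of $\lfloor n/k\rfloor$
(Theorem~\ref{thm:main}).

\paragraph{Technical contributions.}
The proof consists of two observations. (i) Counting errors over subsets rather
than tuples saves a factor of at least $k$ (Proposition~\ref{prop:count}). The
quantity to estimate is thus the error rate \emph{divided by $k$}. Replacing one
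constant changes this quantity by at most $1/n$, as for an ordinary sample mean.
(ii) A sample without replacement can be generated from $n$ independent random
lists in such a way that omitting lists only shrinks the sample
(Lemma~\ref{lem:lists}). Hence the textbook inequality for independent variables
applies as it stands. We also recover the concentration inequalities of
\cite{pac} from (ii), although the main theorem no longer depends on them.

\section{PRELIMINARIES}

We use a first-order language without function symbols or equality. A
\emph{theory} is a set of closed constant-free formulas, and $\models$ denotes
classical satisfaction and consequence. The constants occurring in a ground
literal $l$ form the set $\mathit{const}(l)$. We write $[n]=\{1,\dots,n\}$.

The main theorem uses one external result. Its standard proof is recalled in the
appendix.

\begin{lemma}[McDiarmid \cite{mcdiarmid}]\label{lem:mcd}
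Let $X_1,\dots,X_s$ be independent random variables with finite ranges and let
$Z=g(X_1,\dots,X_s)$. Suppose that changing only the $i$-th argument changes the
real-valued function $g$ by at most $c_i>0$. Then, for every $\varepsilon>0$,
\[
P[Z-\E Z\ge\varepsilon]\le\exp\left(\frac{-2\varepsilon^2}{c_1^2+\dots+c_s^2}\right).
\]
\end{lemma}

\section{PROBLEM SETTING}

The setting is that of \cite{marginal,pac}. An \emph{example}
$\Upsilon=(\cA,\cC)$ is a structure whose universe is a finite set of constants
$\cC$ and whose true ground atoms are those in $\cA$. For $\cS\subseteq\cC$, the
\emph{fragment} $\Upsilon\langle\cS\rangle$ is the substructure induced on $\cS$.

\begin{definition}[Accuracy]
For a theory $\Phi$, let $Q_{\Upsilon,k}(\Phi)$ be the fraction of the size-$k$
sets $\cS\subseteq\cC$ for which $\Upsilon\langle\cS\rangle\models\Phi$.
\end{definition}

\begin{definition}[Masking]
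A masking process $\kappa$ selects, for each example $\Upsilon$, a conjunction
$\kappa(\Upsilon)$ of ground literals that are true in $\Upsilon$. Keeping only
the literals whose constants all lie in $\cS$ gives
$\kappa(\Upsilon)\langle\cS\rangle$.
\end{definition}

\begin{definition}[Learning setting]\label{def:setting}
Fix an example $\aleph=(\cA_\aleph,\cC_\aleph)$, a masking process $\kappa$ and
integers $1\le k\le n,u\le|\cC_\aleph|$. Draw subsets $\cC_\Upsilon$ and
$\cC_\Gamma$ of $\cC_\aleph$, of sizes $n$ and $u$, uniformly and independently.
The training example is $\Upsilon=\aleph\langle\cC_\Upsilon\rangle$ and the test
example is $\Gamma=\aleph\langle\cC_\Gamma\rangle$.
\end{definition}

All results below refer to this setting. We also fix a predicate $p$ of arity
$a$, a finite non-empty class $\cH$ of theories, and $\delta\in(0,1)$.

\section{REASONING WITH INACCURATE RULES}

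Both inference relations of \cite{pac} can be stated in terms of votes.

\begin{definition}[$k$-entailment and voting entailment]
Given a theory $\Phi$, a size-$k$ set $\cS\subseteq\cC_\Gamma$ \emph{votes} for
a ground literal $l$ if, for some $\cC'$ with
$\mathit{const}(l)\subseteq\cC'\subseteq\cS$, the set
$\{\kappa(\Gamma)\langle\cC'\rangle\}\cup\Phi$ is consistent and entails $l$. A
literal is \emph{$k$-entailed} if it has at least one vote. A literal of arity
$a\le k$ is \emph{entailed by voting} with parameter $\gamma\in(0,1]$ if it has
at least $\max\{1,\gamma u^{k-a}\}$ votes.
\end{definition}

The definition of $k$-entailment in \cite{pac} asks only for a set $\cC'$ of size
at most $k$. This is equivalent, since such a set extends to one of size $k$.

Let $\cF(\Gamma,\Phi)$ be the set of ground literals of $p$ that are
$k$-entailed but false in $\Gamma$, and let $\cF_\gamma(\Gamma,\Phi)$ be the
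corresponding set for voting entailment. We bound both through the
\emph{scaled error}
\[
R_\Phi(\cC)=\frac{1-Q_{\aleph\langle\cC\rangle,k}(\Phi)}{k},
\qquad \cC\subseteq\cC_\aleph,\quad |\cC|\ge k .
\]
The argument is the count of \cite[Propositions~6 and~8]{pac}, except that we
keep a factor $k$ which is discarded there.

\begin{proposition}\label{prop:count}
For every theory $\Phi$ and every outcome of $\Gamma$,
\[
|\cF(\Gamma,\Phi)|\le R_\Phi(\cC_\Gamma)\,u^kk^a
\qquad\text{and}\qquad
|\cF_\gamma(\Gamma,\Phi)|\le R_\Phi(\cC_\Gamma)\,\frac{u^ak^a}{\gamma}.
\]
\end{proposition}
\begin{proof}
If $\cS$ votes for $l$ and $\Gamma\langle\cS\rangle\models\Phi$, then
$\Gamma\langle\cS\rangle$ satisfies the premises from which $l$ was derived, so
$l$ is true in $\Gamma$. Thus only sets that violate $\Phi$ vote for false
literals. Each of them casts at most $k^a$ votes for false literals of $p$, one
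for each atom of $p$ over its constants. Since
$k\binom uk=u\binom{u-1}{k-1}\le u^k$, the total number of these votes is at most
\[
\bigl(1-Q_{\Gamma,k}(\Phi)\bigr)\binom uk k^a\le R_\Phi(\cC_\Gamma)\,u^kk^a .
\]
Every member of $\cF$ receives at least one of them, and every member of
$\cF_\gamma$ at least $\gamma u^{k-a}$.
\end{proof}

\section{PROBABILISTIC BOUNDS}

It remains to estimate the scaled error from the training example. We do this in
Section~\ref{sec:conc} and read off the four PAC bounds in
Sections~\ref{sec:zero}--\ref{sec:voting}. Section~\ref{sec:sharp} is a
supplement on which these bounds do not depend.

\subsection{CONCENTRATION INEQUALITIES}\label{sec:conc}

Let $\sigma_1,\dots,\sigma_n$ be independent, uniformly random orderings of
$\cC_\aleph$, which we call \emph{lists}. For $I\subseteq[n]$, build a set
$\cC_I$ as follows. Start from the empty set and, for each $i\in I$ in increasing
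order, add the first constant on $\sigma_i$ that is not yet in the set. The
result depends only on the lists indexed by $I$.

\begin{lemma}\label{lem:lists}
The set $\cC_I$ is uniformly distributed over the size-$|I|$ subsets of
$\cC_\aleph$. Moreover, $\cC_I\subseteq\cC_{[n]}$ for every choice of the lists.
\end{lemma}
\begin{proof}
Each list is independent of the earlier ones, so it adds a uniformly random new
constant. This proves the first claim. For the second, build $\cC_I$ and
$\cC_{[n]}$ side by side, and suppose that the partial sets satisfy
$A\subseteq B$ before step $i$. If this step adds $c$ to $A$, then everything
preceding $c$ on $\sigma_i$ is in $A$, and hence in $B$. So either $c$ is already
in $B$ or it is added to $B$ now. The inclusion is therefore preserved.
\end{proof}

\begin{example}
Consider the lists
\begin{align*}
\sigma_1&=(\textit{alice},\textit{bob},\textit{eve},\textit{dan}),\\
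\sigma_2&=(\textit{alice},\textit{eve},\textit{bob},\textit{dan}),\\
\sigma_3&=(\textit{eve},\textit{alice},\textit{dan},\textit{bob}).
\end{align*}
They pick \textit{alice}, \textit{eve} and \textit{dan}. If $\sigma_1$ began with
\textit{bob}, they would pick \textit{bob}, \textit{alice} and \textit{eve}. All
three picks change, but the set changes in only one element, because it always
contains $\cC_{\{2,3\}}=\{\textit{alice},\textit{eve}\}$.
\end{example}

From now on we take $\cC_\Upsilon=\cC_{[n]}$, and we generate $\cC_\Gamma$ in the
same way, starting again from the empty set, with $u$ further independent lists.
The two sets then have the joint distribution required by
Definition~\ref{def:setting}.

\begin{theorem}\label{thm:conc}
For every theory $\Phi$ and every $\varepsilon>0$,
\begin{align}
P[R_\Phi(\cC_\aleph)-R_\Phi(\cC_\Upsilon)\ge\varepsilon]
&\le\exp(-2n\varepsilon^2),\label{eq:one}\\
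P[R_\Phi(\cC_\Gamma)-R_\Phi(\cC_\Upsilon)\ge\varepsilon]
&\le\exp\left(\frac{-2\varepsilon^2}{1/n+1/u}\right).\label{eq:two}
\end{align}
\end{theorem}
\begin{proof}
By Lemma~\ref{lem:lists}, $\cC_\Upsilon$ consists of $\cC_{[n]\setminus\{i\}}$,
which does not depend on $\sigma_i$, and one more constant. That constant lies in
a fraction $k/n$ of the size-$k$ subsets of $\cC_\Upsilon$. Changing $\sigma_i$
therefore changes $Q_{\Upsilon,k}(\Phi)$ by at most $k/n$, and
$R_\Phi(\cC_\Upsilon)$ by at most $1/n$. Likewise, changing one test list changes
$R_\Phi(\cC_\Gamma)$ by at most $1/u$. Both scaled errors have mean
$R_\Phi(\cC_\aleph)$, because a uniform size-$k$ subset of a uniform sample is a
uniform size-$k$ subset of $\cC_\aleph$. Now apply Lemma~\ref{lem:mcd} to
$-R_\Phi(\cC_\Upsilon)$, with $\sum c_i^2=1/n$, and to
$R_\Phi(\cC_\Gamma)-R_\Phi(\cC_\Upsilon)$, with $\sum c_i^2=1/n+1/u$.
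\end{proof}

For theories without training errors we use the following bound. With
$\Phi=\{\neg\alpha\}$ it gives \cite[Theorem~12]{pac}.

\begin{theorem}\label{thm:perfect}
For every theory $\Phi$,
\[
P[Q_{\Upsilon,k}(\Phi)=1]\le Q_{\aleph,k}(\Phi)^{\lfloor n/k\rfloor}
\le\exp\bigl(-k\lfloor n/k\rfloor R_\Phi(\cC_\aleph)\bigr).
\]
\end{theorem}
\begin{proof}
Take $\lfloor n/k\rfloor$ disjoint size-$k$ sets $I\subseteq[n]$. The
corresponding sets $\cC_I$ are independent, uniform, and contained in
$\cC_\Upsilon$. If $Q_{\Upsilon,k}(\Phi)=1$, then $\Phi$ holds on each of them.
This gives the first inequality, and $x\le e^{x-1}$ gives the second.
\end{proof}

\subsection{ZERO TRAINING ERROR CASE}\label{sec:zero}

In the next two theorems, the probability is over $\Upsilon$ and the expectation
is over $\Gamma$. Averaging Proposition~\ref{prop:count} over $\Gamma$ gives
\begin{equation}\label{eq:mean}
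\E\,|\cF(\Gamma,\Phi)|\le R_\Phi(\cC_\aleph)\,u^kk^a .
\end{equation}

\begin{theorem}\label{thm:zero}
With probability at least $1-\delta$, every $\Phi\in\cH$ with
$Q_{\Upsilon,k}(\Phi)=1$ satisfies
\[
\E\,|\cF(\Gamma,\Phi)|\le\frac{\ln(|\cH|/\delta)}{k\lfloor n/k\rfloor}\,u^kk^a .
\]
\end{theorem}
\begin{proof}
By \eqref{eq:mean}, a theory that violates this bound has
$k\lfloor n/k\rfloor R_\Phi(\cC_\aleph)>\ln(|\cH|/\delta)$. By
Theorem~\ref{thm:perfect}, it has training accuracy $1$ with probability at most
$\delta/|\cH|$. Take the union bound over these theories.
\end{proof}

\subsection{GENERAL CASE}\label{sec:general}

\begin{theorem}\label{thm:expected}
With probability at least $1-\delta$, every $\Phi\in\cH$ satisfies
\[
\E\,|\cF(\Gamma,\Phi)|\le
\left(\frac{1-Q_{\Upsilon,k}(\Phi)}{k}
+\sqrt{\frac{\ln(|\cH|/\delta)}{2n}}\right)u^kk^a .
\]
\end{theorem}
\begin{proof}
Let $\varepsilon$ be the square root. The right-hand side of \eqref{eq:one} is
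then $\delta/|\cH|$. So, with probability at least $1-\delta$, all $\Phi\in\cH$
satisfy $R_\Phi(\cC_\aleph)\le R_\Phi(\cC_\Upsilon)+\varepsilon$. Substitute this
in \eqref{eq:mean}.
\end{proof}

We come to the main theorem, which bounds the number of errors actually made.

\begin{theorem}[Main theorem]\label{thm:main}
With probability at least $1-\delta$ over $\Upsilon$ and $\Gamma$, every
$\Phi\in\cH$ satisfies
\[
|\cF(\Gamma,\Phi)|\le
\left(\frac{1-Q_{\Upsilon,k}(\Phi)}{k}
+\sqrt{\left(\frac1n+\frac1u\right)\frac{\ln(|\cH|/\delta)}{2}}\right)u^kk^a .
\]
\end{theorem}
\begin{proof}
Let $\varepsilon$ be the square root. The right-hand side of \eqref{eq:two} is
then $\delta/|\cH|$. So, with probability at least $1-\delta$, all $\Phi\in\cH$
satisfy $R_\Phi(\cC_\Gamma)\le R_\Phi(\cC_\Upsilon)+\varepsilon$. Substitute this
in Proposition~\ref{prop:count}.
\end{proof}

\subsection{BOUNDS FOR VOTING ENTAILMENT}\label{sec:voting}

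\begin{theorem}\label{thm:voting}
Let $a\le k$ and $\gamma\in(0,1]$. Theorems~\ref{thm:zero}, \ref{thm:expected}
and~\ref{thm:main} remain true with $\cF_\gamma$ in place of $\cF$ and
$u^ak^a/\gamma$ in place of $u^kk^a$.
\end{theorem}
\begin{proof}
Use the second inequality of Proposition~\ref{prop:count} instead of the first.
\end{proof}

\subsection{SHARPER CONCENTRATION}\label{sec:sharp}

As statements about the accuracy itself, Theorems~10 and~11 of \cite{pac} are in
general sharper than Theorem~\ref{thm:conc}. They too follow from
Lemma~\ref{lem:lists}, by the convexity argument of Hoeffding \cite{hoeffding}.

\begin{theorem}\label{thm:sharp}
Let $m=\lfloor n/k\rfloor$ and $m'=\lfloor u/k\rfloor$. For every theory $\Phi$,
every $\varepsilon>0$ and either choice of sign,
\begin{align*}
P[\pm(Q_{\Upsilon,k}(\Phi)-Q_{\aleph,k}(\Phi))\ge\varepsilon]
&\le\exp(-2m\varepsilon^2),\\
P[\pm(Q_{\Upsilon,k}(\Phi)-Q_{\Gamma,k}(\Phi))\ge\varepsilon]
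&\le\exp\left(\frac{-2\varepsilon^2}{1/m+1/m'}\right).
\end{align*}
The two-sided bounds hold with an additional factor $2$.
\end{theorem}
\begin{proof}
Let $f(\cS)$ be the indicator of $\aleph\langle\cS\rangle\models\Phi$, let
$\mu=Q_{\aleph,k}(\Phi)$, and let $|I|=k$. Permuting the constants preserves the
distribution of the lists, and hence that of the nested pair
$\cC_I\subseteq\cC_\Upsilon$. All nested pairs of sizes $k$ and $n$ are therefore
equally likely, so
\begin{equation}\label{eq:cond}
\E[f(\cC_I)\mid\cC_\Upsilon]=Q_{\Upsilon,k}(\Phi).
\end{equation}
Let $V$ be the average of $f(\cC_I)$ over $m$ disjoint sets $I$. Its terms are
independent and have mean $\mu$. By \eqref{eq:cond}, Jensen's inequality and
Hoeffding's lemma (inequality \eqref{eq:hoeffding} in the appendix), for all real
$h$,
\[
\E\,e^{h(Q_{\Upsilon,k}(\Phi)-\mu)}\le\E\,e^{h(V-\mu)}\le e^{h^2/(8m)} .
\]
The same holds for $\Gamma$ with $m'$. As the two examples are independent,
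\[
\E\,e^{h(Q_{\Upsilon,k}(\Phi)-Q_{\Gamma,k}(\Phi))}\le e^{h^2(1/m+1/m')/8}.
\]
The tail bounds follow from \eqref{eq:chernoff} in the appendix.
\end{proof}

\begin{remark}\label{rem:floor}
The floors can be removed as well. Let $V$ instead be the average of $f(\cC_I)$
over \emph{all} size-$k$ sets $I\subseteq[n]$. Finner's inequality \cite{finner}
states that if the $g_I$ are non-negative functions of independent variables, and
each variable is an argument of exactly $w$ of them, then
$\E\prod_I g_I^{1/w}\le\prod_I(\E g_I)^{1/w}$. Apply it to the lists, with
$g_I=\exp(hkf(\cC_I)/n)$ and $w=\binom{n-1}{k-1}=\frac kn\binom nk$. Together
with \eqref{eq:cond} and Jensen's inequality, this gives
\[
\E\,e^{hQ_{\Upsilon,k}(\Phi)}\le\E\,e^{hV}
\le\Bigl(\E\,e^{hkf(\cC_{[k]})/n}\Bigr)^{n/k}.
\]
Hence Theorem~\ref{thm:sharp} also holds with $m=n/k$ and $m'=u/k$. The displayed
argument works for the average of any real function $f$ over the size-$k$ subsets
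of the sample, so it reproves Corollary~3 of Ai, Chen, Ku\v{z}elka and Wang
\cite{floor}.
\end{remark}

\section{SUMMARY OF RESULTS}

\subsection{STRENGTH OF THE BOUNDS}

The bound of \cite[Theorem~15]{pac} is
\[
|\cF(\Gamma,\Phi)|\le
\left(1-Q_{\Upsilon,k}(\Phi)
+\sqrt{\left(\frac1{\lfloor n/k\rfloor}+\frac1{\lfloor u/k\rfloor}\right)
\frac{\ln(2|\cH|/\delta)}{2}}\right)u^kk^a .
\]
Theorem~\ref{thm:main} has the same hypotheses, and each of its two terms is at
most the corresponding term here. The second form given in \cite{pac}, which
contains $\min\{\lfloor n/k\rfloor,\lfloor u/k\rfloor\}$, follows from
$1/x+1/y\le2/\min\{x,y\}$. In the same way, Theorems~\ref{thm:zero},
\ref{thm:expected} and~\ref{thm:voting} imply Theorems~13, 14 and~16 of
\cite{pac}.

The better dependence on $k$ comes from the count in
Proposition~\ref{prop:count}, not from better concentration. It can be improved
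further by keeping all of $\binom uk$ and using Remark~\ref{rem:floor}.

\subsection{WHAT THE PROOF USES}

The whole proof of the main theorem consists of Proposition~\ref{prop:count},
Lemma~\ref{lem:lists}, inequality \eqref{eq:two} and a union bound. The count and
the union bound are common to all derivations. Between them, \cite{pac} simulates
independent subsets by a random injection \cite{marginal}, repeats the simulation
$q$ times, bounds the exponential moments of the resulting mixture, and lets
$q\to\infty$ by the strong law of large numbers. Here these steps are replaced by
the inclusion $\cC_{[n]\setminus\{i\}}\subseteq\cC_{[n]}$ and one application of
McDiarmid's inequality.

The later results \cite{blanc,floor} could also be used to shorten the original
proof. Both are comparison theorems for U-statistics, which must first be proved
and then converted into a two-sample tail bound through exponential moments. The
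proof of Theorem~\ref{thm:main} has no comparison step. It uses no auxiliary
estimator, no independent size-$k$ subsets, and neither Jensen's nor H\"older's
inequality. About the accuracy it needs to know only its mean and the effect of
replacing one constant.

\section{RELATED WORK}

The setting, the inference relations, the counting argument and the form of the
bounds are due to Ku\v{z}elka et al.\ \cite{pac}. So is the idea of proving
Theorem~\ref{thm:perfect} by finding independent subsets inside the sample. Ai,
Ku\v{z}elka and Wang \cite{akw} gave Hoeffding and Bernstein inequalities for
general U-statistics without replacement. Blanc \cite{blanc}, whose theorem we
quote from the account in \cite{floor}, showed that such a statistic is dominated
in the convex order by an average of $\lfloor n/k\rfloor$ independent terms. The
proof of Theorem~\ref{thm:sharp} passes through this comparison, and we claim no
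novelty for it. The floor was removed by Wang, Guo and Ramon \cite{networked} for
independent observations. Ai et al.\ \cite{floor} removed it for sampling without
replacement, by induction on the size of the population.
Remark~\ref{rem:floor} reduces the second case to the first.

Bounded-difference inequalities for random subsets are well known, and are
usually proved by martingale arguments; see El-Yaniv and Pechyony \cite{elyaniv}
and, for sampled graphs, Lov\'asz \cite[Chapter~10]{lovasz}.
Theorem~\ref{thm:conc} is an inequality of this kind. Lov\'asz's bound is
mentioned in \cite{pac} as a weaker alternative. What we add is that such a bound
already suffices, and a short reduction of it to the independent case.

The sampling rule of Lemma~\ref{lem:lists} is familiar as serial dictatorship
with random preferences, and as uniform probing in hashing
\cite[Section~6.4]{knuth}. The inclusion is the usual monotonicity of greedy
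matching, of the kind used by Karp, Vazirani and Vazirani \cite{kvv}. For sums,
that is for $k=1$, Luh and Pippenger \cite{luh} and Ben-Hamou, Peres and Salez
\cite{bps} couple sampling with and without replacement by discarding repeats
from a single independent sequence, and obtain relations like \eqref{eq:cond}.
Giving each draw its own list is what provides a subsample $\cC_I$ for every
index set $I$ at once.

\section{CONCLUSIONS}

We have derived the PAC bounds for $k$-entailment and voting entailment from a
count of votes, a monotone sampling rule and McDiarmid's inequality. The same
sampling rule also yields the sharper concentration inequalities on which these
bounds were originally based. Since the inclusion in Lemma~\ref{lem:lists} holds
for arbitrary lists, the bounded-difference step applies to non-uniform
independent lists too. For such sampling designs, which \cite{pac} leaves open,
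the remaining task is to relate the expected training accuracy to the expected
test accuracy.

\appendix

\section{OMITTED PROOFS}

We recall two standard facts. Hoeffding's lemma \cite{hoeffding} states that a
random variable $X$ with values in an interval of length $c$ satisfies
\begin{equation}\label{eq:hoeffding}
\E\,e^{h(X-\E X)}\le e^{h^2c^2/8}\qquad\text{for all real }h .
\end{equation}
Next, if $v>0$ and $\E\,e^{hY}\le e^{h^2v/8}$ for all $h>0$, then Markov's
inequality for $e^{hY}$ with $h=4\varepsilon/v$ gives
\begin{equation}\label{eq:chernoff}
P[Y\ge\varepsilon]\le e^{-2\varepsilon^2/v}.
\end{equation}

\begin{proof}[Proof of Lemma~\ref{lem:mcd}]
Let $Z'$ be $Z$ averaged over $X_s$. It is a function of $X_1,\dots,X_{s-1}$ with
the same difference bounds $c_1,\dots,c_{s-1}$. Applying \eqref{eq:hoeffding}
with these variables held fixed gives
$\E\,e^{hZ}\le e^{h^2c_s^2/8}\,\E\,e^{hZ'}$. After $s$ such steps we have
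$\E\,e^{h(Z-\E Z)}\le e^{h^2(c_1^2+\dots+c_s^2)/8}$, and \eqref{eq:chernoff}
completes the proof.
\end{proof}

\end{document}
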